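# A CONVERSE TO PETRUSHEV'S THEOREM ON APPROXIMATION BY RIDGE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petrushev proved that univariate linear spaces $X_n$ with $L_2$ approximation order $s>0$ generate, with $O(n^{d-1})$ unit directions, spaces of ridge functions of order $s+(d-1)/2$ on a ball in $\mathbf R^d$. We prove the converse for every sequence of linear spaces closed under $t\mapsto -t$. Order $s+(d-1)/2$ on all balls $|x|\le b<1$ is equivalent to order $s$ on all intervals $|t|\le b<1$, even if the directions may depend on the function being approximated. This follows from a two-sided estimate for an arbitrary linear space $X$, any number of directions, and any positive smoothness, which reduces $L_2$ ridge approximation of Sobolev classes on the ball to a univariate problem. As applications, we find the exact range of approximation orders of the networks generated by the uniform shifts of any compactly supported $L_2$ function, and we show that Petrushev's rate for spline networks is sharp for each function in its Sobolev class, other than the polynomials of degree less than $s$.

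**Key words.** ridge functions, inverse theorems, saturation, neural networks

**AMS subject classifications.** 41A25, 41A27, 41A30, 41A40

## 1. Introduction.

Let $\mathbf B^d$ and $\mathbf S^{d-1}$ be the unit ball and the unit sphere of $\mathbf R^d$, $d\ge2$. Put $I:=[-1,1]$ and
$$a:=(d-1)/2.$$
A linear space $X$ of functions on $I$ and a finite set $\Omega\subset\mathbf S^{d-1}$ determine the space of ridge sums
$$Y(X,\Omega):=\Big\{\sum_{\omega\in\Omega}r_\omega(x\cdot\omega):\ r_\omega\in X\Big\}.$$
Spaces $Z_n$ are said to have *order* $\lambda$ on a ball or interval $D$ if
$$\operatorname{dist}_{L_2(D)}(f,Z_n)\le cn^{-\lambda}\|f\|_{H^\lambda(D)}$$
for all $f$ in the Sobolev space $H^\lambda(D)$.

Petrushev [P], following the case $d=2$ in [DOP], showed that if the $X_n$ have order $s$, then the spaces $Y(X_n,\Omega_n)$ have order $s+a$ for suitable sets $\Omega_n$ of $O(n^{d-1})$ directions. When $\dim X_n=n$, the theory of widths shows that the rate $n^{-s-a}$ is the best possible for $H^{s+a}$. It does not tell us whether the same spaces $X_n$ could produce an order above $s+a$. There is room for this to happen: directions may cluster and coefficients may be very large, so that the sums approximate derivatives of $r(x\cdot\omega)$ in $\omega$ of high order.

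We show that the only source of additional gain is a trivial one. Using both $\omega$ and $-\omega$ replaces $X$ by
$$X^\sharp:=\{r_1(t)+r_2(-t):\ r_1,r_2\in X\}.$$
By Theorem 5.2, for $s>0$, *sums of $O(n^{d-1})$ ridge functions with profiles in $X_n$ can have order $s+a$ on every ball $|x|\le b<1$ if and only if the spaces $X_n^\sharp$ have order $s$ on every interval $|t|\le b<1$.* The directions are arbitrary and may depend on $f$. On the whole ball there is an equivalence in weighted norms (Theorem 5.1).

These statements come from our main result, Theorem 4.1. For every $\lambda>0$, every number $M$ of directions, and every linear space $X\subset L_2(I)$,
$$\sup_{\|f\|_{H^\lambda(\mathbf B^d)}\le1}\ \inf_{\#\Omega\le M}\operatorname{dist}_{L_2(\mathbf B^d)}(f,Y(X,\Omega))\ \asymp\ M^{-\lambda/(d-1)}+\delta(X,M).\tag{1.1}$$
Here $\delta(X,M)$ is the error of approximating a univariate class by $X^\sharp$ in an explicit Hilbert norm, and the constants depend only on $d$ and $\lambda$. The upper bound is attained with one set of directions for all $f$ and $X$. The lower bound rests on the fact that ridge functions cannot cancel much more than orthogonal functions do, unless their profiles cancel. For example, for even profiles and any $M$ directions,
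$$\Big\|\sum_\omega r_\omega(x\cdot\omega)\Big\|_{L_2(\mathbf B^d)}^2\ \ge\ \frac{1}{2^{d-1}M}\Big\|\sum_\omega r_\omega(x_1)\Big\|^2_{L_2(\mathbf B^d)}.\tag{1.2}$$

We give two applications to neural networks. First let $X_n$ be spanned by the functions $\varphi(nt-k)$, $k\in\mathbf Z$, where $\varphi\in L_2(\mathbf R)$ is nonzero and has compact support. The attainable orders on $\mathbf B^d$ are then exactly $0<\lambda\le\kappa+a$, where $\kappa$ is an integer computed from the Fourier transform of $\varphi$ (Theorem 6.1). In particular, the Strang–Fix conditions assumed in [P, Corollary 9.1] are not necessary, and $\kappa$ may be zero or negative.

Next consider $M$ ridge functions whose profiles are piecewise polynomials of degree less than $s$ with $n$ common breakpoints. If $f\in H^{s+a}(\mathbf B^d)$ is not a polynomial of degree less than $s$, its error is at least
$$c(f)\,n^{-s}\big(n^{-a}+M^{-1/2}\big),\tag{1.3}$$
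however the directions and breakpoints are chosen (Theorem 7.1).

The direct theorem of [P] was recently extended to quasi-uniform directions by Li, Mao, and Xu [LiMX], and related constructions for smooth activations were given by Bi and Deng [BD]. We know of no earlier converse for general $X$. When the profiles are unrestricted, (1.1) reduces to a theorem of Maiorov [Ma]; see also the results on radial functions in [O] and [KLM]. The closest results to (1.3) are those of Mao and Xu [MX] on the sphere and of Liu, Mao, and Xu [LiuMX] on bounded domains. For $N$ neurons and a fixed target smoother than $H^{s+a}$, they give the lower bound $cN^{-1/2}\underline h^{\,s-1/2}$, where $\underline h$ is the separation of the hidden parameters. Their configurations need not be products of directions and biases. Estimate (1.3) uses the product structure, but requires no separation and includes the critical smoothness.

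Section 2 collects known facts about ridge polynomials. Section 3 constructs an operator which takes ridge sums back to univariate functions. The main estimate is proved in section 4 and the inverse theorems in section 5. Sections 6 and 7 contain the applications, and section 8 shows why the hypotheses are needed. Some standard comparisons of norms are proved in the appendix.

Positive constants are written $c$ and may change from line to line. They are independent of $n$, $M$, and $\Omega$. We write $A\asymp B$ if $A\le cB$ and $B\le cA$. Target functions and profiles are real.

## 2. Ridge polynomials and smoothness spaces.

We normalize the measures $dx$ on $\mathbf B^d$, $d\xi$ on $\mathbf S^{d-1}$, and $w(t)\,dt=c(1-t^2)^a\,dt$ on $I$ to have mass one. The $L_2$ norms on the ball and the sphere are both written $\|\cdot\|$, and $(\cdot,\cdot)$ is the inner product on the sphere. We use $\mathcal F$ for the Fourier transform. Sobolev spaces on balls and intervals carry the norms obtained by restriction from the whole space.

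Let $U_j$ be the orthonormal Gegenbauer polynomials for $w$, and let $\hat g(j):=\int_I gU_jw\,dt$. For $\alpha\in\mathbf R$ and $M\ge1$, define
$$\|g\|_\alpha^2:=\sum_{j\ge0}(j+1)^{2\alpha}|\hat g(j)|^2,\qquad \|g\|_{(M)}^2:=\|g\|_{-a}^2+M^{-1}\|g\|_0^2 .\tag{2.1}$$
Thus $\|\cdot\|_0$ is the norm of $L_2(I,w)$, and $\|g(x\cdot\omega)\|=\|g\|_0$. The distances in the norms $\|\cdot\|_0$ and $\|\cdot\|_{(M)}$ are written $\operatorname{dist}_0$ and $\operatorname{dist}_{(M)}$.

Let $\mathcal P_j$ denote the polynomials of degree at most $j$, and let $Q_j$ be the orthogonal projector of $L_2(\mathbf B^d)$ onto $\mathcal P_j\ominus\mathcal P_{j-1}$. Let $\mathcal E_j$ consist of the restrictions to $\mathbf S^{d-1}$ of the homogeneous polynomials of degree $j$. Then $\mathcal E_j\subset\mathcal E_{j+2}$ and
$$D_j:=\dim\mathcal E_j=\binom{j+d-1}{d-1}\asymp(j+1)^{2a}.$$
By rotation invariance, the reproducing kernel $K_j$ of $\mathcal E_j$ satisfies $K_j(\xi,\xi)=D_j$.

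PROPOSITION 2.1 (see [P, section 3]; for $d=2$, see [LS], [DOP]). *The functions $U_j(x\cdot\xi)$, $\xi\in\mathbf S^{d-1}$, span $\mathcal P_j\ominus\mathcal P_{j-1}$, and*
$$\int_{\mathbf B^d}U_j(x\cdot\xi)U_j(x\cdot\eta)\,dx=K_j(\xi,\eta)/D_j .$$

For $f\in L_2(\mathbf B^d)$, put $f_j(\xi):=D_j\int_{\mathbf B^d}f(x)U_j(x\cdot\xi)\,dx$. The proposition gives $f_j\in\mathcal E_j$ and
$$\|Q_jf\|^2=\|f_j\|^2/D_j,\qquad \|f\|^2=\sum_j\|f_j\|^2/D_j .\tag{2.2}$$
It also shows that, for all $p\in\mathcal E_j$,
$$(R_j,p)=\sum_\omega\hat r_\omega(j)p(\omega)\quad\text{if}\quad R(x)=\sum_\omega r_\omega(x\cdot\omega),\tag{2.3}$$
$$(f_j,p)=\int\hat g_\xi(j)p(\xi)\,d\xi\quad\text{if}\quad f(x)=\int g_\xi(x\cdot\xi)\,d\xi,\quad\int\|g_\xi\|_0^2\,d\xi<\infty.\tag{2.4}$$

PROPOSITION 2.2 (see [P, (4.20) and Lemma 4.3]). *For each $k\ge1$ there is a cubature formula on $\mathbf S^{d-1}$, with a set $\Theta_k$ of at most $c_0k^{d-1}$ nodes and weights $\gamma_\omega>0$, which is exact for degree $2k$ and satisfies*
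$$\sum_{\omega\in\Theta_k}\gamma_\omega p(\omega)^2\le c\big(1+(j/k)^{d-1}\big)\|p\|^2$$
*for all $j\ge0$ and all spherical polynomials $p$ of degree at most $j$. The constants depend only on $d$.*

For $d=2$, one takes $2k+1$ equally spaced points. By (2.2), (2.3), and the Cauchy–Schwarz inequality, the proposition implies
$$\Big\|Q_j\sum_{\omega\in\Theta_k}\gamma_\omega e_\omega(x\cdot\omega)\Big\|^2\le c\big((j+1)^{-2a}+k^{-2a}\big)\sum_{\omega\in\Theta_k}\gamma_\omega\hat e_\omega(j)^2\tag{2.5}$$
for arbitrary $e_\omega\in L_2(I,w)$.

The next lemma is proved in the appendix.

LEMMA 2.1. (a) *If $\alpha\ge0$, then*
$$\|g\|_\alpha\le c\|g\|_{H^\alpha(\mathbf R)},\qquad\sum_j(j+1)^{2\alpha}\|Q_jf\|^2\le c\|f\|^2_{H^\alpha(\mathbf B^d)}.$$

(b) *If $\alpha\ge0$ and $J\subset(-1,1)$ is a compact interval, then $\|g\|_{H^\alpha(J)}\le c\|g\|_\alpha$.*

(c) *If $\alpha\ge-a$, $g\in L_2(\mathbf R)\cap H^\alpha(\mathbf R)$, and $y$ is bounded on $\mathbf S^{d-1}$, then*
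$$\Big\|\int y(\xi)g(x\cdot\xi)\,d\xi\Big\|_{H^{\alpha+a}(\mathbf B^d)}\le c\|y\|_\infty\|g\|_{H^\alpha(\mathbf R)}.$$

(d) *For $g\in L_2(\mathbf R)$ we have $\|g\|_{-a}\le c\|g\|_{H^{-a}(\mathbf R)}$.*

If $\psi$ is supported in a compact interval $J\subset(-1,1)$, then (a) applied to $\psi/w$ gives
$$\Big|\int e\,\psi\,dt\Big|\le c(J,\alpha)\,\|e\|_{-\alpha}\|\psi\|_{H^\alpha(\mathbf R)},\qquad\alpha\ge0.\tag{2.6}$$

## 3. From ridge sums back to univariate functions.

By (2.3), each component $R_j$ of a ridge sum acts as a cubature formula with signed weights. This connection was exploited by Oskolkov [O]. To bound such formulas from below, we use a polynomial which equals one at all the nodes and is small on average. Its construction is a dual form of the trace argument behind Vybíral's variant of the Schur product theorem [V], which has been applied to numerical integration in [HKNV] and [GLLW].

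LEMMA 3.1. *Let $\Omega\subset\mathbf S^{d-1}$ and $1\le\#\Omega\le M$. For every $i\ge0$ there is $q_i\in\mathcal E_{2i}$ such that*
$$0\le q_i\le1,\qquad q_i=1\ \text{ on }\Omega,\qquad\int q_i\,d\xi\le M/D_i .$$

*Proof.* Choose an orthonormal basis $e_1,\dots,e_{D_i}$ of $\mathcal E_i$ whose first $L\le M$ elements have the same span as the functions $K_i(\omega,\cdot)$, $\omega\in\Omega$. The remaining elements vanish on $\Omega$. Since $\sum_le_l(\xi)^2=K_i(\xi,\xi)=D_i$, the polynomial $q_i:=D_i^{-1}\sum_{l\le L}e_l^2$ has all the stated properties. $\square$

Fix $\ell\ge0$ and $y\in\mathcal E_\ell$ with $\|y\|=1$. Let $N_\ell:=\{\ell,\ell+2,\ell+4,\dots\}$ and $\Pi_\ell g:=\sum_{j\in N_\ell}\hat g(j)U_j$. Define
$$p_j:=y\,q_{(j-\ell)/2}\in\mathcal E_j\quad(j\in N_\ell),\qquad Tf:=\sum_{j\in N_\ell}(f_j,p_j)\,U_j .\tag{3.1}$$
Note that $p_\ell=y$ and $\|p_j\|\le1$.

THEOREM 3.1. *The linear operator $T$ satisfies*
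$$\|Tf\|_{(M)}\le c(d,\ell)\|f\|,\qquad f\in L_2(\mathbf B^d).\tag{3.2}$$
*If $R=\sum_{\omega\in\Omega}r_\omega(x\cdot\omega)$ with $r_\omega\in L_2(I,w)$, then*
$$TR=\Pi_\ell\sum_{\omega\in\Omega}y(\omega)r_\omega .\tag{3.3}$$

*Proof.* We have $\|y\|_\infty^2\le D_\ell$ and $q_i^2\le q_i$. Hence $\|p_j\|^2\le D_\ell M/D_{(j-\ell)/2}\le cM/D_j$. Together with $\|p_j\|\le1$, this gives
$$\big((j+1)^{-2a}+M^{-1}\big)(f_j,p_j)^2\le c\|f_j\|^2/D_j .$$
Summing and using (2.2), we obtain (3.2). Since $p_j=y$ on $\Omega$, identity (3.3) follows from (2.3). $\square$

For $\ell=0$ and $y=1$, the same computation with $D_{2i}\le2^{d-1}D_i$ proves (1.2).

## 4. Approximation from an arbitrary univariate space.

Let $\lambda>0$, let $M$ be a positive integer, and put
$$s:=\lambda-a,\qquad m:=M^{1/(d-1)},$$
so that $M=m^{2a}$. In this section $s$ may be negative. We treat two choices of a multivariate class $\mathcal W$ and a univariate Hilbert space $\mathcal G$ together.

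* *The Sobolev case.* Here $\mathcal W$ is the unit ball of $H^\lambda(\mathbf B^d)$, and $\mathcal G$ is the subspace of $H^s(\mathbf R)$ consisting of the functions with $\operatorname{supp}\mathcal Fg\subset[-m,m]$.
* *The Gegenbauer case.* Here $\mathcal W:=\{f:\sum_j(j+1)^{2\lambda}\|Q_jf\|^2\le1\}$, and $\mathcal G$ is the space of polynomials of degree at most $m$, with the norm $\|\cdot\|_s$.

For a linear space $X\subset L_2(I,w)$, define
$$\rho(X,M):=\sup_{f\in\mathcal W}\inf_{\#\Omega\le M}\operatorname{dist}(f,Y(X,\Omega)),\qquad \rho^*(X,M):=\inf_{\#\Omega\le M}\sup_{f\in\mathcal W}\operatorname{dist}(f,Y(X,\Omega)),$$
with distances in $L_2(\mathbf B^d)$, and
$$\delta(X,M):=\sup_{\|g\|_{\mathcal G}\le1}\operatorname{dist}_{(M)}(g,X^\sharp).$$

THEOREM 4.1. *In both cases, for every linear space $X\subset L_2(I,w)$ and every $M\ge1$,*
$$\rho(X,M)\asymp\rho^*(X,M)\asymp M^{-\lambda/(d-1)}+\delta(X,M),$$
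*with constants depending only on $d$ and $\lambda$. The upper bound holds with a set of directions that depends only on $d$ and $M$.*

*Proof.* We shall use the estimate
$$\sum_{j>k}\hat g(j)^2\le cm^{-2s}\|g\|_{\mathcal G}^2,\qquad g\in\mathcal G,\quad k\asymp m.\tag{4.1}$$
For $s\ge0$ it follows from $\|g\|_s\le c\|g\|_{\mathcal G}$. For $s<0$ it follows from $\|g\|_0\le cm^{-s}\|g\|_{\mathcal G}$. Since $\rho\le\rho^*$, three inequalities remain to be proved.

*Step 1: $\rho\ge cm^{-\lambda}$.* In the Sobolev case this is known [Ma]. We include a short proof based on radial functions, as in [O] and [KLM].

Choose an integer $K\asymp m$ such that $D_i\ge2M$ whenever $2i>K$. Let $f$ be radial, with $f_j=0$ for $j\le K$. Each $f_j$ is constant, and it is zero for odd $j$. Let $R\in Y(X,\Omega)$ with $\#\Omega\le M$, and let $j=2i>K$. By (2.3) we have $(R_j,1-q_i)=0$, and therefore
$$\|f_j-R_j\|\ge|(f_j-R_j,1-q_i)|=\|f_j\|\int(1-q_i)\,d\xi\ge\tfrac12\|f_j\| .$$
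Hence $\|f-R\|\ge\frac12\|f\|$. It remains to find such an $f\in\mathcal W$ with $\|f\|\ge cK^{-\lambda}$.

In the Gegenbauer case, take a multiple of $\int U_j(x\cdot\xi)\,d\xi$ with $j$ even and $K<j\le K+2$. In the Sobolev case, let $L:=K+2$, fix $0\ne\beta\in C_c^\infty(0,1)$, and consider the functions
$$\beta\big(2L(|x|-\tfrac12)-l\big),\qquad 0\le l<L .$$
They have disjoint supports in the ball. On their span, $\|f\|_{H^\lambda(\mathbf R^d)}\le cL^\lambda\|f\|$; this follows by differentiation for integer $\lambda$, and by the interpolation inequality for other $\lambda$. The span contains a nonzero function satisfying the $K+1$ scalar conditions $f_j=0$, $j\le K$. A multiple of it is the required $f$.

*Step 2: $\delta\le c\rho$.* Let $\|g\|_{\mathcal G}\le1$ and $\ell\in\{0,1\}$. Take $y:=1$ if $\ell=0$ and $y(\xi):=\sqrt d\,\xi_1$ if $\ell=1$, and put
$$f(x):=\int y(\xi)g(x\cdot\xi)\,d\xi .$$
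By (2.4) and parity,
$$f_j=\hat g(j)\,y\quad(j\in N_\ell),\qquad f_j=0\quad(j\notin N_\ell).\tag{4.2}$$
Thus $f\in c\mathcal W$, by Lemma 2.1(c) in the Sobolev case and by (2.2) in the Gegenbauer case. Since $\rho>0$, there are $\Omega$ with $\#\Omega\le M$ and $R=\sum_\omega r_\omega(x\cdot\omega)\in Y(X,\Omega)$ such that $\|f-R\|\le c\rho$.

Let $T$ be the operator (3.1) for this $\Omega$, and put $r:=TR$. By (3.3), $r$ is the even or the odd part of an element of $X$. Therefore $r\in X^\sharp$.

We compare $r$ with $\Pi_\ell g$ in two ways. First, (2.3), (3.3), and (4.2) give
$$\hat r(j)-\hat g(j)=(R_j-f_j,y),\qquad j\in N_\ell .$$
Hence $\|r-\Pi_\ell g\|_{-a}\le c\|f-R\|$. This also controls the terms with $j\le m$ in $M^{-1}\|r-\Pi_\ell g\|_0^2$, because $M^{-1}\le c(j+1)^{-2a}$ for these $j$. Second,
$$\hat r(j)=(R_j-f_j,p_j)+\hat g(j)(y,p_j),\qquad 0\le(y,p_j)\le1,$$
so that $|\hat r(j)-\hat g(j)|\le|(R_j-f_j,p_j)|+|\hat g(j)|$. By (3.2) and (4.1),
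$$M^{-1}\sum_{j\in N_\ell,\ j>m}|\hat r(j)-\hat g(j)|^2\le c\|f-R\|^2+cm^{-2a-2s}.$$
Combining these bounds with Step 1, we get $\|\Pi_\ell g-r\|_{(M)}\le c(\rho+m^{-\lambda})\le c\rho$. Since $g=\Pi_0g+\Pi_1g$ on $I$, Step 2 follows.

*Step 3: $\rho^*\le c(m^{-\lambda}+\delta)$.* This step adapts the method of [P]. Let $k$ be the largest nonnegative integer with $2c_0k^{d-1}\le M$. If $k=0$, then $m$ is bounded and the claim is trivial. Otherwise $k\asymp m$, and we use the directions $\Omega:=\Theta_k\cup(-\Theta_k)$.

Let $f\in\mathcal W$. We first find $g_\xi\in\mathcal G$ such that
$$\int\|g_\xi\|_{\mathcal G}^2\,d\xi\le c,\qquad\|f-f^\circ\|\le cm^{-\lambda},\qquad\text{where}\quad f^\circ(x):=\int g_\xi(x\cdot\xi)\,d\xi.\tag{4.3}$$
In the Gegenbauer case, take $g_\xi:=\sum_{j\le m}f_j(\xi)U_j$ and use (2.2) and (2.4). In the Sobolev case, extend $f$ to $\mathbf R^d$ with bounded $H^\lambda$ norm, and take
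$$g_\xi(t):=c_d\int_{-m}^m|\tau|^{d-1}\mathcal Ff(\tau\xi)e^{i\tau t}\,d\tau .$$
For the appropriate $c_d$, the function $f^\circ$ is the part of $f$ with frequencies of length at most $m$. Both bounds in (4.3) then follow from Plancherel's theorem in polar coordinates.

Let $h_\xi$ be the orthogonal projection of $\xi\mapsto g_\xi$, in $L_2(\mathbf S^{d-1};\mathcal G)$, onto the $\mathcal G$-valued spherical polynomials of degree at most $k$. Since $\|h_\xi\|_{\mathcal G}^2$ is a spherical polynomial of degree at most $2k$,
$$\sum_{\omega\in\Theta_k}\gamma_\omega\|h_\omega\|_{\mathcal G}^2=\int\|h_\xi\|_{\mathcal G}^2\,d\xi\le c.\tag{4.4}$$
Put $P(x):=\sum_{\omega\in\Theta_k}\gamma_\omega h_\omega(x\cdot\omega)$. For $j\le k$ and $p\in\mathcal E_j$, exactness of the cubature gives
$$(P_j,p)=\int\hat h_\xi(j)p(\xi)\,d\xi=\int\hat g_\xi(j)p(\xi)\,d\xi=(f_j^\circ,p).$$
Thus $Q_jP=Q_jf^\circ$ for $j\le k$. By (2.5), (4.1), and (4.4), we have $\sum_{j>k}\|Q_jP\|^2\le cm^{-2\lambda}$. The same tail bound holds for $f$, by the definition of $\mathcal W$ or by Lemma 2.1(a). With (4.3), this yields $\|f-P\|\le cm^{-\lambda}$.

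Finally, choose $r_\omega\in X^\sharp$ with $\|h_\omega-r_\omega\|_{(M)}\le(\delta+m^{-\lambda})\|h_\omega\|_{\mathcal G}$. The function $R:=\sum_{\omega\in\Theta_k}\gamma_\omega r_\omega(x\cdot\omega)$ belongs to $Y(X,\Omega)$. Summing (2.5) over $j$ and using (4.4), we obtain
$$\|P-R\|^2\le c\sum_{\omega\in\Theta_k}\gamma_\omega\|h_\omega-r_\omega\|_{(M)}^2\le c(\delta+m^{-\lambda})^2.\qquad\square$$

## 5. Inverse theorems.

We first extract from Theorem 4.1 an inequality in the norm of $L_2(I,w)$.

COROLLARY 5.1. *Let $s=\lambda-a\ge0$. In the Sobolev case,*
$$\operatorname{dist}_0(g,X^\sharp)\le c\sqrt M\,\rho(X,M)\,\|g\|_{H^s(\mathbf R)},\qquad g\in H^s(\mathbf R).$$
*In the Gegenbauer case the same inequality holds with $\|g\|_s$ on the right.*

*Proof.* Let $g$ have norm one, and let $g^\circ\in\mathcal G$ be its truncation at frequency, or degree, $m$. Then $\|g-g^\circ\|_0\le cm^{-s}=c\sqrt M\,m^{-\lambda}$ and $\operatorname{dist}_0(g^\circ,X^\sharp)\le\sqrt M\,\delta(X,M)$. Now apply Theorem 4.1. $\square$

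In the opposite direction we use the argument of Kashin from [DOP, Lemma 6] and [P, Lemma 7.1], which removes the low frequencies from the error.

LEMMA 5.1. *Let $s,\varepsilon>0$, and let $Z\subset L_2(I,w)$ be a linear space such that $\operatorname{dist}_0(g,Z)\le\varepsilon\|g\|_s$ for all $g$. Then*
$$\operatorname{dist}_{(M)}(g,Z)\le c\,\varepsilon\big(\varepsilon^{a/s}+M^{-1/2}\big)\|g\|_s .$$

*Proof.* We may assume that $Z$ is closed. Let $k\ge0$ be the largest integer with $\varepsilon k^s\le1/2$. In $L_2(I,w)$, let $A$ and $S$ be the orthogonal projectors onto $Z^\perp$ and $\operatorname{span}\{U_j:j<k\}$. The hypothesis gives $\|AS\|\le1/2$, and so $\|SAS\|\le1/4$.

Put $q:=(\mathrm{Id}-SAS)^{-1}SAg$ and $e:=Ag-(\mathrm{Id}-A)q$. Then $Sq=q$, $Se=0$, and $g-e\in Z$. Moreover $\|e\|_0\le\frac73\|Ag\|_0\le\frac73\varepsilon\|g\|_s$. Since $Se=0$, we also have $\|e\|_{-a}\le(k+1)^{-a}\|e\|_0\le(2\varepsilon)^{a/s}\|e\|_0$. $\square$

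Condition (i) below is the hypothesis of [P, Theorem 7.1], imposed on $X_n^\sharp$.

THEOREM 5.1. *Let $s>0$, $\lambda=s+a$, and let $X_n\subset L_2(I,w)$ be linear spaces. In the Gegenbauer case the following are equivalent:*

(i) $\operatorname{dist}_0(g,X_n^\sharp)\le cn^{-s}\|g\|_s$ *for all $g$ and $n$;*

(ii) $\rho^*(X_n,n^{d-1})=O(n^{-\lambda})$;

(iii) $\rho(X_n,M_n)=O(n^{-\lambda})$ *for some sequence $M_n=O(n^{d-1})$.*

*Proof.* Lemma 5.1 and Theorem 4.1 show that (i) implies (ii). Clearly (ii) implies (iii), and (iii) implies (i) by Corollary 5.1. $\square$

We now pass to unweighted Sobolev norms.

THEOREM 5.2. *Let $s>0$, and let $X_n\subset L_2(I)$ be linear spaces. The following are equivalent.*

(i) *For each $0<b<1$, the spaces $X_n^\sharp$ have order $s$ on $[-b,b]$.*

(ii) *For each $0<b<1$, there are sets $\Omega_n$ with $\#\Omega_n=O(n^{d-1})$ such that the spaces $Y(X_n,\Omega_n)$ have order $s+a$ on $b\mathbf B^d$.*

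(iii) *For each $0<b<1$, there is a constant $c$ such that, for all $n$ and $f$,*
$$\inf_{\#\Omega\le cn^{d-1}}\operatorname{dist}_{L_2(b\mathbf B^d)}(f,Y(X_n,\Omega))\le cn^{-s-a}\|f\|_{H^{s+a}(b\mathbf B^d)}.$$

*Proof.* The implication from (i) to (ii) is Petrushev's theorem, and we obtain it much as in [P, section 8]. Let $Z_n$ consist of all functions in $L_2(I,w)$ that agree on $[-b,b]$ with an element of $X_n^\sharp$. By Lemma 2.1(b), these spaces satisfy condition (i) of Theorem 5.1. By that theorem and Lemma 2.1(a), the spaces $Y(Z_n,\Omega_n)$ have order $s+a$ on $\mathbf B^d$ for some $\Omega_n$ with $\#\Omega_n\le n^{d-1}$. Their elements agree on $b\mathbf B^d$ with elements of $Y(X_n,\Omega_n\cup(-\Omega_n))$, and (ii) follows by extending $f$.

Clearly (ii) implies (iii). Assume (iii), and let $b<b'<1$. Dilate $b'\mathbf B^d$ to the unit ball and apply Corollary 5.1 in the Sobolev case. It follows that each $g\in H^s(\mathbf R)$ is approximated by $X_n^\sharp$ with error at most $cn^{-s}\|g\|_{H^s(\mathbf R)}$ in the $L_2$ norm on $[-b',b']$ with weight $(b'^2-t^2)^a$. This weight is bounded below on $[-b,b]$, which gives (i). $\square$

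## 6. Networks generated by a compactly supported function.

In this section we work in the Sobolev case. Let $\varphi\in L_2(\mathbf R)$ be nonzero and compactly supported, and let $X_n$ be the span on $I$ of the functions $\varphi(nt-k)$, $k\in\mathbf Z$. Then $\dim X_n=O(n)$. The activation $\sum_{j\ge0}\varphi(t-j)$ used in [P, section 9] generates the same spaces.

Define the entire functions
$$\varphi_k(\theta):=\mathcal F\varphi(\theta+2\pi k),\qquad\varphi_k^*(\theta):=\mathcal F\varphi(-\theta-2\pi k),\qquad\Delta_{kl}:=\varphi_k\varphi_l^*-\varphi_l\varphi_k^* .$$
Let $\operatorname{ord}$ denote the order of vanishing at $\theta=0$. We distinguish two cases.

* *Case 1.* All $\Delta_{kl}$ vanish identically. This happens, for instance, if $\varphi$ is even or odd about a point of $\frac12\mathbf Z$. Put $\mu:=\min_{k\ne0}\operatorname{ord}\varphi_k$ and $\nu:=\operatorname{ord}\varphi_0$.
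* *Case 2.* Otherwise, put $\mu:=\min_{k,l\ne0}\operatorname{ord}\Delta_{kl}$ and $\nu:=\min_{k\ne0}\operatorname{ord}\Delta_{0k}$.

These numbers are finite; in Case 2 this follows from $\Delta_{k+1,l+1}(\theta)=\Delta_{kl}(\theta+2\pi)$. Set $\kappa:=\mu-\nu$.

THEOREM 6.1. *Let $\lambda>0$. If $\lambda\le\kappa+a$, there are sets $\Omega_n$ with $\#\Omega_n\le n^{d-1}$ such that the spaces $Y(X_n,\Omega_n)$ have order $\lambda$ on $\mathbf B^d$. For every $\lambda>0$, all $M$, and all sufficiently large $n$,*
$$\rho(X_n,M)\ge c\min\{1,n^{-\kappa-a}\}.\tag{6.1}$$
*Hence no order $\lambda>\kappa+a$ is attainable with any number of directions.*

Theorem 4.1 reduces this to a problem about shift-invariant spaces, to which we apply the Fourier method of [BDR]; see [HR] for that method in Sobolev norms.

*Proof of the upper bound.* In Case 1 put $v_l:=\varphi_l$. In Case 2 put $v_l:=\Delta_{lk}$, where $k\neq 0$ satisfies $\operatorname{ord}\Delta_{0k}=\nu$. The numbers $\varphi_l(\theta)$ are the Fourier coefficients of the periodization of $\varphi(t)e^{-i\theta t}$, and similarly for $\varphi_l^*$. Hence $\theta\mapsto(v_l(\theta))_l$ is an entire function with values in $\ell_2$. For some $0<\varepsilon<1$, it follows that
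$$|v_0(\theta)|\ge c|\theta|^\nu,\qquad\sum_{l\ne0}|v_l(\theta)|^2\le c|\theta|^{2\mu},\qquad|\theta|\le\varepsilon .$$

Let $g\in L_2(\mathbf R)$ be such that
$$B_n(g)^2:=\int\min\{|\tau|/n,1\}^{2\kappa}\,|\mathcal Fg(\tau)|^2\,d\tau<\infty .$$
Define $r$ by
$$\mathcal Fr(\tau+2\pi ln):=\mathcal Fg(\tau)\,\frac{v_l(\tau/n)}{v_0(\tau/n)},\qquad0<|\tau|\le\varepsilon n,\quad l\in\mathbf Z,$$
with $\mathcal Fr=0$ elsewhere. Then $\|g-r\|_{L_2(\mathbf R)}\le cB_n(g)$, and $\mathcal F(g-r)$ vanishes almost everywhere on $[-\varepsilon n,\varepsilon n]$.

The function $\mathcal Fr(\tau)$ is a combination of $\mathcal F\varphi(\tau/n)$ and $\mathcal F\varphi(-\tau/n)$ with $2\pi n$-periodic coefficients. These coefficients are square integrable over a period once a neighborhood of $2\pi n\mathbf Z$ is removed. Letting the neighborhood shrink, we see that $r$ is an $L_2(\mathbf R)$ limit of linear combinations of the functions $\varphi(\pm nt-k)$. As $X_n^\sharp$ has finite dimension, the real part of $r$, restricted to $I$, belongs to $X_n^\sharp$. Lemma 2.1(d) now gives
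$$\operatorname{dist}_{(M)}(g,X_n^\sharp)\le c\big(n^{-a}+M^{-1/2}\big)B_n(g).\tag{6.2}$$

Take $M=n^{d-1}$, $s=\lambda-a\le\kappa$, and $\|g\|_{\mathcal G}\le1$. Write $g=g_1+g_2$, where $g_1$ contains the frequencies $|\tau|\le1$ and $g_2$ the frequencies $1<|\tau|\le n$. Then $B_n(g_2)\le cn^{-s}$.

Each derivative of $g_1$ is bounded by a constant. Multiply the $\nu$-fold primitive of $g_1$ based at $0$ by a fixed smooth cutoff equal to one near $I$, and differentiate $\nu$ times. The resulting function $g_3$ agrees with $g_1$ on $I$ and satisfies $|\mathcal Fg_3(\tau)|\le c_L|\tau|^\nu(1+|\tau|)^{-L}$ for every $L$. Since $\kappa+\nu\ge0$, we get $B_n(g_3)\le cn^{-\kappa}\le cn^{-s}$.

Applying (6.2) to $g_2+g_3$ gives $\delta(X_n,n^{d-1})\le cn^{-\lambda}$. The upper bound now follows from Theorem 4.1.

*Proof of* (6.1). We define a sequence $(u_l)$ of functions with finitely many nonzero terms. In Case 1, choose $k\ne0$ with $\operatorname{ord}\varphi_k=\mu$, and put $u_0:=\varphi_k$, $u_k:=-\varphi_0$. In Case 2, choose $k,k'\ne0$ with $\operatorname{ord}\Delta_{kk'}=\mu$, and put $u_0:=\Delta_{kk'}$, $u_k:=\Delta_{k'0}$, $u_{k'}:=\Delta_{0k}$. In both cases
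$$\sum_lu_l\varphi_l=\sum_lu_l\varphi_l^*=0,\qquad\operatorname{ord}u_0=\mu,\qquad\operatorname{ord}u_l\ge\nu\quad(l\ne0).\tag{6.3}$$
Each $u_l$ is the Fourier transform of a compactly supported integrable function. In particular it is bounded on $\mathbf R$.

Fix a Schwartz function $g$ with $\|g\|_{H^s(\mathbf R)}=1$ and $\operatorname{supp}\mathcal Fg\subset[-1,1]$. It is analytic and is not a polynomial, so there is $\vartheta\in C_c^\infty(-\frac12,\frac12)$ with $\int\tau^\mu\mathcal Fg(\tau)\mathcal F\vartheta(\tau)\,d\tau\ne0$. Define $\psi_n$ by
$$\int e\,\psi_n\,dt=\sum_l\int\mathcal Fe(\tau+2\pi ln)\,u_l(\tau/n)\,\mathcal F\vartheta(\tau)\,d\tau,\qquad e\in L_2(\mathbf R).$$
Up to reflection and modulation, each term of $\psi_n$ is the convolution of $\vartheta$ with a function supported in $[-c/n,c/n]$. Thus $\psi_n$ is supported in $[-\frac34,\frac34]$ for large $n$. By (6.3), it annihilates all the functions $\varphi(\pm nt-k)$, and
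$$\|\psi_n\|_{H^a(\mathbf R)}\le c\big(n^{-\mu}+n^{a-\nu}\big).$$

For $e=g$, the terms with $l\ne0$ decay faster than any power of $n$. The term with $l=0$ is asymptotic to a nonzero multiple of $n^{-\mu}$. By (2.6), for large $n$,
$$\|g-r\|_{-a}\ge c\big(1+n^{\kappa+a}\big)^{-1},\qquad r\in X_n^\sharp .$$
Since $g$ lies in the unit ball of $\mathcal G$ for every $M$, Theorem 4.1 gives (6.1). $\square$

For the B-spline of order $s$ we have $\kappa=s$, so the range found in [P] is exact. For $\varphi=\chi_{[-1/4,1/4]}$ we have $\kappa=0$: the networks have order $(d-1)/2$, although all elements of $X_n$ vanish on half of $I$. For the Haar wavelet $\kappa=-1$, and the networks have order $(d-3)/2$ when $d\ge4$.

## 7. Saturation of spline networks.

Let $s\ge1$ be an integer, and let $\Sigma_n$ be the set of piecewise polynomials on $I$ of degree less than $s$ with at most $n$ breakpoints. No continuity is required. Let $\mathcal N(n,M)$ be the set of sums of at most $M$ ridge functions with unit directions, whose profiles lie in $\Sigma_n$ and share one set of at most $n$ breakpoints. It contains every network
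$$\sum_{\omega\in\Omega}\sum_{k=1}^nc_{\omega,k}\,(x\cdot\omega-t_k)_+^{s-1},\qquad\Omega\subset\mathbf S^{d-1},\quad\#\Omega\le M,$$
with arbitrary biases $t_k$ and coefficients. The cases $s=1$ and $s=2$ are the Heaviside and ReLU activations.

THEOREM 7.1. *Suppose that $f\in H^{s+a}(\mathbf B^d)$ is not a polynomial of degree less than $s$. Then there is $c(f)>0$ such that, for all $n,M\ge1$,*
$$\operatorname{dist}(f,\mathcal N(n,M))\ge c(f)\,n^{-s}\big(n^{-a}+M^{-1/2}\big).$$

The operator $T$ depends on the directions. We therefore need a version of univariate spline saturation that is uniform over compact sets.

LEMMA 7.1. *Let $\mathcal C$ be compact in the norm $\|\cdot\|_s$ and contain no polynomial of degree less than $s$. There is $c>0$ such that*
$$\|u-r\|_{-\alpha}\ge cn^{-s-\alpha},\qquad u\in\mathcal C,\quad r\in\Sigma_n,\quad n\ge1,\quad\alpha\in\{0,a\}.$$

*Proof.* It suffices to prove this for $u$ in a neighborhood of a given $z\in\mathcal C$. By Lemma 2.1(b), there is a compact interval $J\subset(-1,1)$ with $0<\eta:=\|z^{(s)}\|_{L_2(J)}<\infty$.

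Fix $\beta\in C_c^\infty(0,1)$ with integral one. Divide $J$ into $N$ intervals $J_i=[t_i,t_i+h]$, and put
$$\beta_i(t):=\beta\big((t-t_i)/h\big),\qquad A_NF:=\sum_i\Big(h^{-1}\int F\beta_i\,dt\Big)\chi_{J_i}.$$
The operators $A_N$ are uniformly bounded on $L_2(J)$ and converge strongly to the identity. Choose an integer $L$ such that

* $\|A_Nz^{(s)}-z^{(s)}\|_{L_2(J)}\le\eta/4$ for all $N\ge L$;
* $\|z^{(s)}\|_{L_2(Z)}\le\eta/4$ for all measurable $Z\subset J$ with $|Z|\le|J|/L$.

By Lemma 2.1(b), all $u$ in some neighborhood of $z$ satisfy $\|A_N(u-z)^{(s)}\|_{L_2(J)}\le\eta/4$ for every $N$.

Given such a $u$ and $r\in\Sigma_n$, take $N=Ln$. Let $Z$ be the union of the $J_i$ that have a breakpoint of $r$ in their interior. Then $|Z|\le|J|/L$, and hence
$$\sigma:=\|A_Nu^{(s)}\|_{L_2(J\setminus Z)}\ge\eta/4 .$$
Let $c_i$ be the value of $A_Nu^{(s)}$ on $J_i$. Put $\psi:=(-1)^s\sum c_i\beta_i^{(s)}$, where the sum is over the intervals not contained in $Z$. Integration by parts gives
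$$\int(u-r)\psi\,dt=h\sum c_i^2=\sigma^2 .$$
Since the supports are disjoint, $\|\psi\|_{H^\alpha(\mathbf R)}\le ch^{-s-\alpha}\sigma$ for integers $\alpha\ge0$, and therefore for all $\alpha\ge0$. By (2.6), $\|u-r\|_{-\alpha}\ge ch^{s+\alpha}\sigma\ge cn^{-s-\alpha}$. $\square$

*Proof of Theorem 7.1.* Choose $\ell\ge s$ with $f_\ell\ne0$, and let $y:=f_\ell/\|f_\ell\|$. By Lemma 2.1(a) and (2.2), $\sum_j(j+1)^{2s}\|f_j\|^2<\infty$. Consequently the set
$$\mathcal C:=\Big\{u:\ \|u\|_s=1,\quad\hat u(j)=0\ \ (j<s),\quad|\hat u(j)|\le\|f_j\|/\|f_\ell\|\ \ (j\ge\ell)\Big\}$$
is compact in the norm $\|\cdot\|_s$. It contains no polynomial of degree less than $s$, and it does not depend on $n$, $M$, or the directions.

Let $R=\sum_{\omega\in\Omega}r_\omega(x\cdot\omega)\in\mathcal N(n,M)$, and form the operator $T$ for this $\Omega$. Take the part of $\sum_\omega y(\omega)r_\omega$ with the parity of $\ell$, and delete its Gegenbauer terms of degree less than $s$. The resulting function $r$ lies in $\Sigma_{2n}$. By (3.3),
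$$r=TR+v,\qquad v\in\operatorname{span}\{U_j:s\le j<\ell\}.$$

Put $u:=Tf+v$. By (3.1), $\hat u(\ell)=\|f_\ell\|$ and $|\hat u(j)|\le\|f_j\|$ for $j\ge\ell$. Hence $\|u\|_s\ge\|f_\ell\|$ and $u/\|u\|_s\in\mathcal C$. Lemma 7.1 and (3.2) now give
$$c(f)\,n^{-s}\big(n^{-a}+M^{-1/2}\big)\le\|u-r\|_{(M)}=\|T(f-R)\|_{(M)}\le c(d,\ell)\|f-R\|.\qquad\square$$

In particular, the rate $n^{-s-a}$ of [P, Corollary 9.2] is sharp for each such $f$. Neither moving the common breakpoints nor adding directions improves it.

COROLLARY 7.1. *If $\lambda\ge s+a$, then for all $n,M\ge1$,*
$$\sup_{\|f\|_{H^\lambda(\mathbf B^d)}\le1}\operatorname{dist}(f,\mathcal N(n,M))\asymp M^{-\lambda/(d-1)}+n^{-s}\big(n^{-a}+M^{-1/2}\big).$$

*Proof.* For the lower bound, apply Theorem 4.1 with $X=L_2(I,w)$, and Theorem 7.1 with one fixed smooth $f$. For the upper bound, take the splines of order $s$ with knots $k/\lceil n/2\rceil$. Estimate (6.2) with $\kappa=s$ gives $\delta\le cn^{-s}(n^{-a}+M^{-1/2})$, and Theorem 4.1 applies. $\square$

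Minimizing the right side subject to $nM\le N$ gives the order
$$N^{-\lambda s/(\lambda+(2s-1)a)} .$$
This equals $N^{-\lambda/d}$ at $\lambda=s+a$ and is larger for $\lambda>s+a$. Thus no other division of the neurons between directions and common biases extends the optimal range found in [P].

## 8. Examples and further remarks.

Three features of the inverse theorems cannot be omitted.

(i) *The reflection.* The spaces $X_n=\{p\,\chi_{[0,1]}:p\in\mathcal P_n\}$ have no positive order on any interval $[-b,b]$. However, $X_n^\sharp\supset\mathcal P_n$, so the ridge sums have every order.

(ii) *The weight, or the restriction $b<1$.* Let $z_n$ be the indicator of $\{1-2^{-n}\le|t|\le1\}$, normalized in $L_2(I)$, and let
$$X_n=X_n^\sharp:=\Big\{p+\Big(\int_Ip\,dt\Big)z_n:\ p\in\mathcal P_n\Big\}.$$
The norms $\|z_n\|_0$ decay exponentially, while $\|p\|_\infty/\|p\|_0$ is bounded on $\mathcal P_n$ by a constant times a power of $n$. Hence condition (i) of Theorem 5.1 holds for every $s$, and the ridge sums have every order on $\mathbf B^d$.

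Yet $X_n$ does not approximate the constant $1$ in $L_2(I)$. If it did, the integrals of the corresponding polynomials would tend to $2$, and so $\operatorname{dist}_{L_2(I)}(z_n,\mathcal P_n)$ would tend to zero. This is impossible, since $|\int_Iz_np\,dt|\le cn2^{-n/2}\|p\|_{L_2(I)}$ for $p\in\mathcal P_n$.

(iii) *The bound $O(n^{d-1})$ on the number of directions.* Let $s>0$ and
$$X_n=X_n^\sharp:=\operatorname{span}\{U_j+n^{-s}U_{j+2^n}:\ 0\le j<n\}.$$
Then $\operatorname{dist}_0(1,X_n)\asymp n^{-s}$. Take $\beta>d-1$, $M=\lceil n^\beta\rceil$, and $\lambda=s+\beta/2$. Matching the first $n$ Gegenbauer coefficients gives
$$\delta(X_n,M)\le cn^{-\lambda}+cn^{-s}\big(2^{-na}+M^{-1/2}\big)\le cn^{-\lambda}.$$
By Theorem 4.1, the ridge sums have order $s+\beta/2>s+a$. This example also shows that the factor $\sqrt M$ in Corollary 5.1 is of the right size.

Our proofs use the $L_2$ norm, a ball centered at the origin, unit directions, and the same linear space of profiles in every direction. We make no claim for other norms or domains, or for profile spaces that vary with the direction.

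## 9. Appendix.

**A1. Proof of Lemma 2.1(a), (b).** Consider the operators
$$Lg:=-w^{-1}\big((1-t^2)wg'\big)'=-(1-t^2)g''+(d+1)tg',\qquad\mathcal Lf:=-\operatorname{div}\big(\nabla f-x\,(x\cdot\nabla f)\big).$$
On functions smooth up to the boundary, they are symmetric in $L_2(I,w)$ and $L_2(\mathbf B^d)$, because the boundary terms vanish. Each multiplies a homogeneous polynomial of degree $j$ by $j(j+d)$, up to terms of lower degree. Hence $j(j+d)$ is the eigenvalue on $U_j$ and on $\mathcal P_j\ominus\mathcal P_{j-1}$.

For $\alpha=2k$, the left sides in (a) are therefore equivalent to $\|(1+L)^kg\|_0$ and $\|(1+\mathcal L)^kf\|^2$. This proves (a) for such $\alpha$, first for smooth functions and then by density. The leading coefficient of $L$ does not vanish in $(-1,1)$, so interior regularity gives
$$\|g\|_{H^{2k}(J)}\le c\big(\|g\|_0+\|L^kg\|_0\big)\le c\|g\|_{2k},$$
which is (b). The other values of $\alpha$ follow by interpolation. $\square$

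**A2. Proof of Lemma 2.1(c), (d).** By density we may assume that $g$ is a Schwartz function. Then
$$\int y(\xi)g(x\cdot\xi)\,d\xi=\frac1{2\pi}\iint y(\xi)\,\mathcal Fg(\tau)\,e^{i\tau x\cdot\xi}\,d\tau\,d\xi .$$
Each derivative of the part with $|\tau|\le1$ is bounded by $c\|y\|_\infty\|g\|_{H^\alpha(\mathbf R)}$. The other part has the $d$-dimensional Fourier transform
$$c\,\tau^{-2a}\big(y(\xi)\mathcal Fg(\tau)+y(-\xi)\mathcal Fg(-\tau)\big)$$
at the point $\tau\xi$, $\tau>1$, and this transform vanishes on the unit ball. In polar coordinates, the squared $H^{\alpha+a}(\mathbf R^d)$ norm of this part is at most
$$c\|y\|_\infty^2\int_{|\tau|>1}|\tau|^{2\alpha}|\mathcal Fg(\tau)|^2\,d\tau .$$
This proves (c). To obtain (d), apply (c) with $\alpha=-a$ to $y=1$ and $y=\sqrt d\,\xi_1$. By (2.2) and (2.4), the squares of the two resulting $L_2$ norms add up to $\sum_j\hat g(j)^2/D_j\asymp\|g\|_{-a}^2$. $\square$

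## REFERENCES

[BD] R. Bi and W. Deng, *Fully deterministic shallow neural networks with localized activations: Construction and optimal Sobolev approximation*, arXiv:2610.09338, 2026.

[BDR] C. de Boor, R. DeVore, and A. Ron, *Approximation from shift-invariant subspaces of $L_2(\mathbf R^d)$*, Trans. Amer. Math. Soc., 341 (1994), pp. 787–806.

[DOP] R. DeVore, K. Oskolkov, and P. Petrushev, *Approximation by feed-forward neural networks*, Ann. Numer. Math., 4 (1997), pp. 261–287.

[GLLW] J. Geng, Y. Ling, J. Li, and H. Wang, *Optimal quadrature errors and sampling numbers for Sobolev spaces with logarithmic perturbation on spheres*, arXiv:2401.16199, 2024.

[HKNV] A. Hinrichs, D. Krieg, E. Novak, and J. Vybíral, *Lower bounds for the error of quadrature formulas for Hilbert spaces*, J. Complexity, 65 (2021), 101544.

[HR] O. Holtz and A. Ron, *Approximation orders of shift-invariant subspaces of $W_2^s(\mathbf R^d)$*, J. Approx. Theory, 132 (2005), pp. 97–148.

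[KLM] V. Konovalov, D. Leviatan, and V. Maiorov, *Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions*, J. Approx. Theory, 152 (2008), pp. 20–51.

[LiMX] J. Li, T. Mao, and J. Xu, *Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations*, arXiv:2608.18520, 2026.

[LiuMX] Y. Liu, T. Mao, and J. Xu, *Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains*, arXiv:2611.13952, 2026.

[LS] B. Logan and L. Shepp, *Optimal reconstruction of a function from its projections*, Duke Math. J., 42 (1975), pp. 645–659.

[Ma] V. Maiorov, *On best approximation by ridge functions*, J. Approx. Theory, 99 (1999), pp. 68–94.

[MX] T. Mao and J. Xu, *Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere*, arXiv:2510.04060.

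[O] K. Oskolkov, *Ridge approximation, Chebyshev–Fourier analysis and optimal quadrature formulas*, Proc. Steklov Inst. Math., 219 (1997), pp. 265–280.

[P] P. Petrushev, *Approximation by ridge functions and neural networks*, SIAM J. Math. Anal., 30 (1998), pp. 155–189.

[V] J. Vybíral, *A variant of Schur's product theorem and its applications*, Adv. Math., 368 (2020), 107140.
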